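\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Likelihood Ratio Quantizers in Two-Level QDD:\\ A Short Proof and a Neyman--Pearson Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantized-but-uncoded distributed detection (QDD), each sensor quantizes its observation and transmits a real value under an average power constraint. Cao and Viswanathan stated that, for two-level sensors with conditionally independent observations, likelihood ratio quantizers (LRQs) are optimal for every reporting channel and fusion rule, under both the Bayesian and the Neyman--Pearson (NP) criteria. We give a short proof that holds the probability of each transmitted value fixed. The power then does not change, and a single inequality finds the better rule. This proves the Bayesian statement in full. It proves the NP statement for a sensor unless one of its values is strictly better under both hypotheses and needs too much power to be sent all the time. The exception cannot be dropped: a two-sensor example shows that the unrestricted NP statement is false, even when the transmitted values and the fusion rule are optimized.
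\end{abstract}

\begin{IEEEkeywords}
Distributed detection, likelihood ratio quantizer, power constraint, unreliable channels.
\end{IEEEkeywords}

\section{Introduction}

A network of $N$ sensors is to distinguish two hypotheses $H_0$ and $H_1$, whose prior probabilities are $\pi_0,\pi_1>0$. The observations $X_1,\dots,X_N$ are independent given the hypothesis. Sensor $k$ turns $X_k$ into a report $Y_k$, a channel $p(Z_1^M|Y_1^N)$ carries the reports to the fusion center (FC), and the FC outputs a decision $U_0\in\{0,1\}$. Write $P_F=P(U_0=1|H_0)$ and $P_D=P(U_0=1|H_1)$. The Bayesian criterion minimizes $P_e=\pi_0P_F+\pi_1(1-P_D)$. The Neyman--Pearson (NP) criterion maximizes $P_D$ subject to a bound on $P_F$.

When the reports are codewords, the scheme is called coded distributed detection (CDD), and the form of the best sensor rules is well understood. Likelihood ratio quantizers (LRQs) are optimal over error-free channels \cite{tenney,tsitsiklis} and over independent noisy channels \cite{chenwillett}. For one-bit reports, Chen, Chen and Varshney \cite{ccv} extended this to dependent channels under both criteria.

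Cao and Viswanathan \cite{cao} introduced quantized-but-uncoded distributed detection (QDD), in which the reports are real values with limited average power. A change of quantizer now changes the power consumed. Their main result, Theorem~1 of \cite{cao}, asserts that LRQs remain optimal for two-level sensors, for any channel, any fusion rule and either criterion. Its proof adds a power comparison to a four-case analysis adapted from \cite{ccv}.

We instead compare only rules that send each value equally often. This device has been used before. Nguyen and Nguyen \cite{nguyen} rearrange a quantizer by posterior probability, with its output distribution fixed, in order to maximize mutual information under output constraints. In a related argument, Nadendla and Varshney \cite{nadendla} move a sensor's operating point along a secrecy constraint until it becomes an LRQ. The inequality we use is the one behind the NP lemma \cite{lehmann}.

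This paper makes three contributions, all for two-level sensors with conditionally independent observations.
\begin{enumerate}
\item A short proof of the Bayesian statement of \cite{cao} in full generality, with the power preserved exactly. It also closes a gap in the original argument.
\item A proof, by the same computation, of the NP statement for any sensor that is not \emph{blocked}. A sensor is blocked if one of its values is strictly better under both hypotheses but cannot be sent all the time within the power budget.
\item A counterexample with a blocked sensor. We therefore do not prove the NP statement in the generality claimed in \cite{cao}, because it is false in that generality.
\end{enumerate}

Section II gives the model and recalls the method used for CDD. Section III proves the theorem. Section IV presents the counterexample and compares the two proofs, and Section V concludes.

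Notation: $Z_1^M=(Z_1,\dots,Z_M)$, and $Z_{-k}$ omits the $k$-th entry. $\Lambda_X\in[0,\infty]$ is the likelihood ratio of $H_1$ to $H_0$ based on $X$. Unconditioned expectations average over the hypothesis. The index $k$ is usually dropped when one sensor is under discussion.

\section{Models and Constraints: QDD and CDD}

\subsection{QDD and the Power Constraint}

Sensor $k$ has two real values $m_0,m_1$. Its rule is a measurable function $\phi$, where $\phi(x)\in[0,1]$ is the probability of sending $m_1$ after observing $x$. Any randomization is private to the sensor. Put
\[
P_f=E[\phi|H_0],\quad P_d=E[\phi|H_1],\quad p=\pi_0P_f+\pi_1P_d ,
\]
so that $p=E[\phi]$. The power constraint is
\begin{equation}
E[Y_k^2]=(1-p)m_0^2+p\,m_1^2\le E_k. \label{power}
\end{equation}
The channel is any transition kernel that depends only on the reports. The fusion rule is any measurable function $\gamma_0(z)\in[0,1]$, the probability of deciding $U_0=1$.

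A rule is an \emph{LRQ} if, for some $\lambda\in[0,\infty]$, it almost surely sends one of the two values on $\{\Lambda_X>\lambda\}$ and the other on $\{\Lambda_X<\lambda\}$. Constant rules are included. As in the NP lemma, ties may be randomized. They play no role when $\Lambda_X$ has no atoms.

\subsection{LRQ of CDD}

The method of \cite{ccv}, also followed in \cite{cao}, fixes everything except one sensor's rule. Let $r_j(m)$ be the probability of $U_0=1$ under $H_j$ when sensor $k$ is forced to send $m$, and set
\[
a=r_0(m_1)-r_0(m_0),\qquad b=r_1(m_1)-r_1(m_0).
\]
These numbers do not depend on $\phi$. Given the hypothesis, $Y_k$ is independent of $Y_{-k}$, so conditioning on $Y_k$ gives
\begin{equation}
P_F=r_0(m_0)+aP_f,\qquad P_D=r_1(m_0)+bP_d. \label{affine}
\end{equation}
In CDD, one can now push $P_f$ and $P_d$ in whichever directions the signs of $a$ and $b$ favor. In QDD, such a move may violate \eqref{power}.

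\section{Results for QDD}

\subsection{LRQ of QDD}

If $ab<0$, one of the two values gives both a smaller $r_0$ and a larger $r_1$ than the other. We call the sensor \emph{blocked} if $ab<0$ and the square of this better value exceeds $E_k$.

\textit{\textbf{Theorem 1:}} Consider a two-level QDD system with conditionally independent observations, an arbitrary channel and an arbitrary fusion rule. Suppose that sensor $k$ uses a rule $\phi$ that satisfies \eqref{power} and is not an LRQ. Keep $m_0,m_1$ and the rest of the system fixed.
\begin{enumerate}
\item (Bayesian) Some LRQ uses the same power as $\phi$ and does not increase $P_e$. It strictly decreases $P_e$ if $a+b\ne0$.
\item (NP) If the sensor is not blocked, some LRQ satisfies \eqref{power}, does not increase $P_F$ and does not decrease $P_D$. It strictly improves at least one of them unless $a=b=0$.
\end{enumerate}

{\it Proof:} Let $T=P(H_1|X)$. This is a strictly increasing function of $\Lambda_X$, and $\pi_1P_d=E[\phi T]$. Let $\phi^+$ send $m_1$ on the upper tail of $T$, and let $\phi^-$ send it on the lower tail. Choose their thresholds and tie probabilities so that $E[\phi^\pm]=p$. Both are LRQs with the same power as $\phi$.

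If $t$ is the threshold of $\phi^+$, then
\begin{equation}
\pi_1(P_d^+-P_d)=E[(\phi^+-\phi)(T-t)]>0. \label{key}
\end{equation}
The equality holds because $E[\phi^+-\phi]=0$. The integrand is nonnegative, and it would vanish almost surely only if $\phi=\phi^+$ off $\{T=t\}$, which would make $\phi$ an LRQ. Applying \eqref{key} to $1-\phi$ gives $P_d^-<P_d$.

Replace $\phi$ by $\phi^+$ if $a+b\ge0$, and by $\phi^-$ otherwise. The resulting change $\delta$ in $P_d$ is nonzero, and $(a+b)\delta\ge0$. Since $p$ is fixed, $P_f$ changes by $-\pi_1\delta/\pi_0$. By \eqref{affine},
\begin{equation}
\begin{gathered}
\Delta P_F=-\frac{\pi_1}{\pi_0}\,a\delta,\qquad \Delta P_D=b\delta,\\
\Delta P_e=-\pi_1(a+b)\delta .
\end{gathered}\label{change}
\end{equation}
This proves 1). It also proves 2) when $ab\ge0$, since then $a\delta\ge0$ and $b\delta\ge0$.

When $ab<0$, always send the better value instead. This constant LRQ satisfies \eqref{power} because the sensor is not blocked. By \eqref{affine}, it minimizes $P_F$ and maximizes $P_D$. At least one gain is strict, since $\phi$ sends the other value with positive probability. \hfill$\square$

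Theorem 1 of \cite{cao} calls the LRQ form a necessary condition, and its proof aims to show that an LRQ does at least as well as any other rule. The strict inequalities above give necessity in the literal sense. They require some nondegeneracy, because all rules perform equally when the FC ignores the sensor.

\subsection{All Sensors: Bayesian vs. NP}

Theorem 1 can be applied to one sensor after another. Under the NP criterion, the exception disappears in three standard settings. The second uses the convention for NP problems in censoring networks \cite{rago}, where communication cost is measured under $H_0$.

\textit{\textbf{Corollary 1:}} In a two-level QDD system with conditionally independent observations, all sensor rules can be replaced by LRQs without changing the values, the powers or the fusion rule, and without increasing $P_e$. They can also be replaced by LRQs that meet the power constraints, without increasing $P_F$ or decreasing $P_D$, in each of the following settings.
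\begin{enumerate}
\item Both values of every sensor $k$ satisfy $m_i^2\le E_k$, as with BPSK or with unlimited power.
\item Power is averaged under $H_0$, so that $P_f$ replaces $p$ in \eqref{power}.
\item The channels are independent, $p(Z_1^N|Y_1^N)=\prod_k p(Z_k|Y_k)$, and the fusion rule may be redesigned.
\end{enumerate}

{\it Proof:} Treat the sensors in turn, skipping any that already uses an LRQ. The Bayesian claim is then part 1) of Theorem 1. In setting 1) no sensor can be blocked, so part 2) applies.

For the other settings we use the NP lemma \cite[Thm.~3.2.1]{lehmann}: for every test, there is a threshold test, nondecreasing in the likelihood ratio, with the same false alarm probability and no smaller detection probability.

In setting 2), apply the lemma to $\phi$ if $b\ge0$ and to $1-\phi$ otherwise. This gives an LRQ with the same $P_f$ and no smaller $bP_d$. The power and $P_F$ are unchanged, and $P_D$ does not decrease.

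In setting 3), before treating sensor $k$, use the lemma to replace the fusion rule by $\psi(\Lambda_{Z_k}\Lambda_{Z_{-k}})$ with $\psi$ nondecreasing, where $0\cdot\infty=0$. It suffices to show that $ab\ge0$. Label the values so that $P_d\ge P_f$, and let $w_i$ be the density of $Z_k$ given $m_i$ with respect to a common measure $\nu$. The densities of $Z_k$ under $H_1$ and $H_0$ differ by $(P_d-P_f)(w_1-w_0)$. Hence $\Lambda_{Z_k}\ge1$ where $w_1>w_0$, and $\Lambda_{Z_k}\le1$ where $w_1<w_0$. The function $h_j(\ell)=E[\psi(\ell\Lambda_{Z_{-k}})|H_j]$ is nondecreasing, so for $j=0,1$,
\[
r_j(m_1)-r_j(m_0)=\int[h_j(\Lambda_{Z_k})-h_j(1)](w_1-w_0)\,d\nu\ge0 .
\]
Thus $a,b\ge0$. \hfill$\square$

The values were arbitrary throughout. In these cases, restricting to LRQs therefore also loses nothing when the values are optimized.

\section{Counterexample and Comparison}

\subsection{Two-Sensor Case with a Shared Channel}

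Let $N=2$, $\pi_0=\pi_1=1/2$ and $E_1,E_2>0$. The signal is $s=-\mu$ under $H_0$ and $s=\mu$ under $H_1$, with $\mu>0$. Sensor 1 observes $s$ plus zero-mean Gaussian noise of positive variance, and sensor 2 observes $s$ exactly. The FC receives a single bit $Z$. If $Y_1^2\ge2E_1$, then $Z$ is the indicator of $\{Y_2>0\}$. Otherwise $Z$ is an independent fair bit. In effect, sensor 1 supplies the energy that opens the link for sensor 2.

\textit{\textbf{Theorem 2:}} In this system, maximize $P_D$ over all sensor rules, values and fusion rules, subject to \eqref{power} and $P_F\le1/4$. The maximum is $3/4$. Every feasible design in which sensor 1 uses an LRQ has $P_D<3/4$.

{\it Proof:} Choose $c$ with $P(|X_1|>c|H_0)=1/2$. By symmetry, the same holds under $H_1$. Let $Y_1=\sqrt{2E_1}$ if $|X_1|>c$, and $Y_1=0$ otherwise. Let $Y_2=\sqrt{E_2}\,\mathrm{sgn}(X_2)$ and $U_0=Z$. Both power constraints hold with equality, and $(P_F,P_D)=(1/4,3/4)$.

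Now take any feasible design, and put $G=\{Y_1^2\ge2E_1\}$ and $g_j=P(G|H_j)$. Markov's inequality gives $g_0+g_1\le1$. Also, $P(Z=1|H_j)=1/2+e_j$ with $|e_j|\le g_j/2$. Therefore
\[
P_D-P_F=[\gamma_0(1)-\gamma_0(0)](e_1-e_0)\le\frac{g_0+g_1}{2}\le\frac12,
\]
and $P_D\le3/4$.

Equality forces $P_F=1/4$ and $|\gamma_0(1)-\gamma_0(0)|=1$, so that $U_0=Z$ or $U_0=1-Z$. Then $|e_0|=|e_1|=1/4$. Hence $g_0,g_1\ge1/2$, and so $g_0=g_1=1/2$. If sensor 1 uses an LRQ, however, then up to a null set $G$ is empty, certain, or the event that $X_1$ lies in a half-line. None of these has probability $1/2$ under both hypotheses. \hfill$\square$

\subsection{Comparison with the Earlier Proof}

The proof in \cite{cao} first compares powers in two cases, according to which value has the larger magnitude. It then treats the four sign patterns of $(a,b)$ under the NP criterion and reuses them for the Bayesian criterion. In the proof of Theorem 1, fixing $p$ removes the power comparison, and the last identity in \eqref{change} covers all four patterns for the Bayesian criterion at once.

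The earlier argument also has a gap. Its power comparison covers an LRQ that shares $P_f$ or $P_d$ with the given rule. When $ab<0$, it substitutes a constant rule, whose power is not checked. For the optimal design in Theorem 2, with $m_0=0$ and $m_1=\sqrt{2E_1}$, we have $a=-1/2$ and $b=1/2$, and that constant rule would spend twice the budget. The Bayesian conclusion survives because \eqref{change} needs no constant rule. The unrestricted NP conclusion does not.

The design problem in \cite{cao} imposes \eqref{power} with equality, while the proof there allows inequality. Part 1) of Theorem 1, part 2) with $ab\ge0$, and Theorem 2 hold under either convention.

\subsection{Discussion and Future Work}

Even for a blocked sensor, two LRQs are enough. Since $P_d^-<P_d<P_d^+$ and all three rules share $p$, a suitable private coin toss between $\phi^+$ and $\phi^-$ reproduces $(P_f,P_d)$. It therefore reproduces the power, $P_F$ and $P_D$ exactly.

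The channel in Theorem 2 was built to block a sensor. We have not determined whether LRQs can also fail under the NP criterion for the correlated Gaussian channels studied in \cite{cao}, once the values and the fusion rule are optimized.

\section{Conclusion}

For two-level QDD with conditionally independent observations, fixing the probability of each transmitted value reduces the optimality of LRQs to one inequality. The Bayesian result follows for every channel and fusion rule. The NP result follows for every sensor that is not blocked, and it can fail for a sensor that is.

\end{document}
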